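# HOW MANY ITERATIONS DOES LOW-MEMORY JOINT SPARSE RECOVERY REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of iterations needed to recover an $s$-row-sparse matrix $X\in\mathbb R^{N\times K}$ from exact measurements $Y=AX$ when $\delta_{3s}(A)\le\delta$. We prove a lower bound for all algorithms that, like Simultaneous Hard Thresholding Pursuit (SHTP), read the columns of $A$ once per iteration and retain few of them, namely at most $cN/(s^4\ln N)$. The bound is an explicit invariant of the nonzero rows of $X$, and it is attained within a factor $2$ for every $X$ when $\delta\le 1/(75K)$. For $K\le s$ and rows in general position, the worst case requires $\lceil s/K\rceil$ iterations. SHTP may take $s$ iterations on such matrices. A new algorithm takes at most $\lceil c_\delta s/K\rceil$ under the same condition $\delta<1/\sqrt3$, where $c_\delta\to1$ as $\delta\to0$. For $\delta<1/8$, a randomized version recovers these matrices with $O_\delta(s/K+\log K)$ products of $A^\top$ with a vector on average, against up to $Ks$ for SHTP.

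***Keywords***— compressive sensing, joint sparsity, hard thresholding pursuit, lower bounds, pointer chasing

## 1. INTRODUCTION

Sparse vectors that share a support ought to be cheaper to reconstruct together than separately. This paper asks how much cheaper. We arrange the vectors as the columns of a nonzero matrix $X\in\mathbb R^{N\times K}$, whose set $S$ of nonzero rows has size at most $s$. We observe $Y=AX$, where $A\in\mathbb R^{m\times N}$ has columns $\mathbf a_1,\dots,\mathbf a_N$ and $N\ge3s$. We write $X_{(J)}$ and $A_J$ for the submatrices of rows and of columns indexed by $J$. The Restricted Isometry Constant $\delta_t(A)$ is the least $\delta$ such that $\big|\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2\big|\le\delta\|\mathbf z\|_2^2$ for all $t$-sparse $\mathbf z$.

Foucart [5] extended Hard Thresholding Pursuit (HTP) [4] to this setting. From $X^{[0]}=0$ and $S^{[0]}=\emptyset$, his SHTP algorithm repeats

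$$S^{[n+1]}=\big\{\text{indices of the } s \text{ rows of } X^{[n]}+A^\top(Y-AX^{[n]}) \text{ of largest } \ell_2\text{-norm}\big\},$$

$$X^{[n+1]}=\text{least-squares solution of } AZ=Y \text{ with row-support in } S^{[n+1]}.$$

HTP is the case $K=1$. The following statement consists of Theorem 2 of [5] and of the combination of inequalities (7) and (8) there.

**Theorem 1** (Foucart). *If $\delta_{3s}(A)\le\delta<1/\sqrt3$ and $\rho:=\sqrt{2\delta^2/(1-\delta^2)}$, then, for all $n\ge0$,*

$$\|X^{[n]}-X\|_F\le\rho^n\|X\|_F,\qquad \|X_{(S\setminus S^{[n+1]})}\|_F\le\rho\,\|X_{(S\setminus S^{[n]})}\|_F .$$

Recovery is therefore exact after about $\ln(\|X\|_F/\Xi)/\ln(1/\rho)$ iterations, where $\Xi$ is the least norm of a nonzero row. It is argued in [5] that this bound is no worse than the one for the hardest column, and that the least-squares step can be shared between columns.

Later, Bouchot, Foucart, and Hitczenko [1] showed that HTP stops after $O(s)$ iterations whatever the magnitudes of the entries. Rank-aware algorithms [3, 9, 10] exploit the column space of $Y$, mainly to weaken the conditions on $A$, and MUSIC needs a single iteration when $X$ has rank $s$. Say that $X$ is in *general position* if every set of at most $K$ nonzero rows is linearly independent. For such $X$, Signal Space Matching Pursuit [8] with $p$ selections per iteration stops after $s-K+\lceil K/p\rceil$ iterations, provided that a Restricted Isometry Constant is at most of order $\sqrt{\max\{K,p\}/s}$. For $K\le s/2$, we know of no magnitude-independent guarantee of smaller order than $s$, and of no lower bound valid beyond particular algorithms. The bounds of [14] concern a different resource, namely adaptively chosen measurements.

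We show that, for low-memory algorithms and matrices in general position with $\|X\|_F/\Xi\le R$, the optimal worst-case number of iterations is

$$\min\Big\{\frac sK,\ \frac{\ln(R/\sqrt K)}{\ln(1/\delta)}\Big\},$$

up to an additive constant and a factor tending to $1$ as $\delta\to0$. Corollary 1 gives the precise hypotheses. Thus the logarithmic bound of [5] can be improved by the factor $\sqrt K$ inside the logarithm and by the cap $s/K$, and essentially no further. We also bound the optimal number for each individual $X$. All results concern noiseless data and exact arithmetic.

## 2. THE OPTIMAL NUMBER OF ITERATIONS

A *sweep* is a reading of $\mathbf a_1,\dots,\mathbf a_N$ in this order. A *sweeping algorithm with memory $M\ge1$* has free access to $Y$, to a random seed, and to its position in the sequence of sweeps. Its computing power is unlimited. From one column to the next, however, it retains only a list of at most $M$ items, initially empty. Each item is a bit, or a column that it has read together with its index. The output is computed from the final list, $Y$, and the seed.

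An iteration of SHTP is one sweep with memory $2s$. Precomputing $A^\top A$, as in [5], does not alter the iterates. Iterative Hard Thresholding, CoSaMP, Orthogonal Matching Pursuit, and their simultaneous and rank-aware versions also use one sweep per iteration, and only need to retain the columns they have selected.

For $0<\epsilon<1$, define the *depth* $d_\epsilon(X)$ as the largest $d$ for which $S$ can be partitioned into nonempty sets $B_1,\dots,B_d$ with

$$\|X_{(B_{j+1})}\mathbf g\|_2\le\epsilon\,\|X_{(B_j)}\mathbf g\|_2\qquad\text{for all }\mathbf g\in\mathbb R^K \text{ and } j<d. \tag{1}$$

The depth is nondecreasing in $\epsilon$, and merging consecutive sets in pairs shows that

$$d_\epsilon(X)\le2\,d_{\epsilon^2}(X). \tag{2}$$

Moreover, $d_\epsilon(X)\le d_\epsilon(X\mathbf g)$ whenever $X\mathbf g$ has support $S$. The depth is thus controlled by the *easiest* such combination of the columns. Our main result is the following.

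**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every nonzero $s$-row-sparse $X\in\mathbb R^{N\times K}$ and every sweeping algorithm whose memory satisfies $CMs^4\ln N\le N$.*

*(a) Let $0<\delta<1$, $1\le t\le N$, and $m\ge C\delta^{-2}t\ln N$. If the algorithm makes fewer than $d_{\delta/3}(X)$ sweeps, then there are $A\in\mathbb R^{m\times N}$ with $\delta_t(A)\le\delta$ and a row permutation $X'$ of $X$ such that it recovers $X'$ from $AX'$ with probability at most $1/4$.*

*(b) Let $m$ be arbitrary, let $A$ have independent $\mathcal N(0,1/m)$ entries, and let $\epsilon=1/(4\sqrt{mN})$. For a suitable random row permutation $X'$ of $X$, independent of $A$, the algorithm recovers $X'$ from $AX'$ with probability at most $1/4$ if it makes fewer than $d_\epsilon(X)$ sweeps.*

With $t=3s$, part (a) applies at the usual number $m\asymp\delta^{-2}s\ln(N/s)$ of measurements. We first compare Hard Thresholding Pursuit with this bound.

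**Proposition 1.** *(a) If $K=1$ and $\delta_{3s}(A)\le\delta\le1/3$, with $\delta>0$, then HTP recovers every nonzero $s$-sparse $\mathbf x$ in at most $d_{2\delta}(\mathbf x)$ iterations.*

*(b) Let $s\ge2$, $0<\delta\le1/2$, and $\kappa=\delta/(8s)$. There is a matrix $A$ with $\delta_{3s}(A)\le\delta$ on which SHTP takes exactly $s$ iterations to reach $X$, for every $K$ and every $X$ with $S=\{1,\dots,s\}$ and $\|X_{(i+1)}\|_2\le\kappa\|X_{(i)}\|_2$ for $i<s$.*

By (2), $d_{2\delta}\le2d_{\delta/3}$ when $\delta\le1/12$. In this range, and in the sense of Theorem 2(a), HTP is within a factor $2$ of optimal *for every vector*.

For $K>1$, one can do much better than SHTP. Given an index set $T$, let $P$ be the orthogonal projector onto $(\operatorname{ran}A_T)^\perp$. Let $r$ be the rank of $PY$, and let the columns of $U\in\mathbb R^{m\times r}$ be an orthonormal basis of $\operatorname{ran}(PY)$. Define the scores

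$$\ell_j:=\|U^\top\mathbf a_j\|_2^2,\qquad \ell(J):=\sum_{j\in J}\ell_j .$$

Say that $j$ passes the *span test* if $P\mathbf a_j\in\operatorname{ran}(PY)$. Scores of this kind and the span test come from [3, 9, 10]. We accumulate the scores over the iterations. (Tallies of votes for support indices were used in [12] to coordinate asynchronous processors.) The resulting Voting Pursuit has a parameter $\theta>0$.

Set $T=\emptyset$, give each index a tally of zero, and repeat while $PY\ne0$:

$$L=\{\text{indices of the } s \text{ largest scores } \ell_j,\ j\notin T\}, \tag{VP$_1$}$$

$$\begin{gathered}\text{add } \ell_j \text{ to the tally of each } j\in L, \text{ then put in } T \text{ each } j\in L\\ \text{whose tally is at least } \theta \text{ or which passes the span test.}\end{gathered} \tag{VP$_2$}$$

The output is the least-squares solution supported on $T$. In the next two theorems, $k\ge1$ is any integer such that every set of at most $k$ nonzero rows of $X$ is linearly independent. One may always take $k=1$, and one may take $k=K$ in general position.

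**Theorem 3.** *Suppose that $\delta_{3s}(A)\le\delta$ with $0<\delta<1/\sqrt3$. Voting Pursuit with $\theta=\delta^2(1+\delta)/(1-3\delta^2)$ recovers every $s$-row-sparse $X$ in at most*

$$\Big\lceil c_\delta\,\frac sk\Big\rceil \text{ iterations},\qquad c_\delta:=\frac{(1+\delta)^2}{1-3\delta^2}.$$

*The ranks $r$ of all its iterations sum to at most $c_\delta s$.*

This algorithm runs with memory $2c_\delta s^2$, since its state can be recomputed from the columns in the successive sets $L$. Combining Theorems 1, 2, and 3 gives the result announced in the introduction.

**Corollary 1.** *Let $K\le s$, $R\ge\sqrt K$, $0<\delta<1/\sqrt3$, and $M\ge2c_\delta s^2$. Let $m$ and $N$ be as in Theorem 2(a) with $t=3s$. Let $n^\star$ be the least number of sweeps in which a deterministic algorithm with memory $M$ recovers, for all $A$ with $\delta_{3s}(A)\le\delta$, all $s$-row-sparse $X$ in general position with $\|X\|_F/\Xi\le R$. Then*

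$$\min\Big\{\Big\lceil\frac sK\Big\rceil,\Big\lfloor\frac{\ln(R/\sqrt K)}{\ln(3/\delta)}\Big\rfloor\Big\}\le n^\star\le\min\Big\{\Big\lceil \frac{c_\delta s}K\Big\rceil,\Big\lceil\frac{\ln(R/\sqrt K)}{\ln(1/\rho)}\Big\rceil+1\Big\}.$$

Step (VP$_1$) multiplies $A^\top$ with $r$ vectors. One product is enough if we combine these vectors at random, in the spirit of [11]. *Randomized Voting Pursuit* draws a fresh standard Gaussian $\mathbf g\in\mathbb R^r$ at each iteration, and takes for $L$ the indices of the $s$ largest $|\langle\mathbf a_j,U\mathbf g\rangle|$, $j\notin T$. It computes the scores on $L$ only. It then performs (VP$_2$), except that the tallies are left unchanged if $\ell(L)<r/2$.

**Theorem 4.** *Suppose that $\delta_{3s}(A)\le\delta$ with $0<\delta<1/8$. Randomized Voting Pursuit with $\theta=\delta$ recovers every $s$-row-sparse $X$ almost surely, and its expected number of iterations is at most*

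$$c'_\delta\,\frac sk+\log_2k+2,\qquad c'_\delta:=\frac{1+2\delta}{(1-\delta)(1-4\delta^{2/3})}.$$

We can now compare joint and separate recovery. We count products of $A^\top$ with a vector, which dominate the cost when $N$ is large. Take $\delta<1/8$, the matrix $A$ of Proposition 1(b), and $X_{i,j}=\kappa^{ij}$ for $i\le s$, $j\le K\le s$. This Vandermonde matrix is in general position. The number of products is:

- $Ks$ for $K$ runs of HTP, and also for one run of SHTP;
- at most $c_\delta s$ for Voting Pursuit;
- at most $c'_\delta s/K+\log_2K+2$ on average for Randomized Voting Pursuit.

For fixed $\delta$ and $K\log_2K\le s$, the last count is smaller than the first by a factor of order $K^2$. Each column of this $X$ has depth $d_{\delta/3}$ equal to $s$, so on its own it requires $s$ sweeps in the sense of Theorem 2(a). Recovering all $K$ vectors can thus be about $K$ times cheaper than recovering just one of them.

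Finally, the depth itself can be approached by reusing old columns. *Pooled Voting Pursuit* maintains a pool $W\supseteq T$, initially empty. While $PY\neq0$, it performs (VP$_1$) in one sweep and adds $L$ to $W$. It then repeats the following, which needs no sweep: take for $L$ the indices of the $s$ largest current scores in $W\setminus T$ (all of them if there are fewer), leave this inner loop if $\ell(L)<1/2$, and otherwise perform (VP$_2$) with $\theta=1$.

**Theorem 5.** *Suppose that $\delta_{3s}(A)\le\delta$ with $0<\delta\le1/(10\sqrt K)$. Pooled Voting Pursuit recovers every nonzero $s$-row-sparse $X\in\mathbb R^{N\times K}$ in at most $d_{5\delta\sqrt K}(X)$ sweeps. If $\delta\le1/(75K)$, this is at most $2\,d_{\delta/3}(X)$.*

The pool never exceeds $s^2$ columns. We do not know whether the depth can be attained within an absolute factor when $\delta$ is fixed and $K$ grows.

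## 3. PROOF OF THEOREM 2

We encode a pointer chasing problem in $A$. Let $f_1,\dots,f_d$ be independent uniform permutations of $\{1,\dots,q\}$, and set $v_1=1$ and $v_{j+1}=f_j(v_j)$. Player $j$ knows $f_j$. In a round, the players write on a common board in the order $d,d-1,\dots,1$. The next lemma is a variant of classical bounds, see [13] and, for their use in streaming, [7]. We prove the form that we need.

**Lemma 1.** *Consider a deterministic protocol with $d-1$ rounds in which each message takes at most $e^b$ values. Any function of the final board equals $v_{d+1}$ with probability at most $1/q+\sqrt{d^3b/q}$.*

*Proof.* Carlen, Lieb, and Loss [2] proved that, for a uniform permutation $f$ and nonnegative functions $h_v$,

$$\mathbb E\prod_{v=1}^qh_v(f(v))\le\prod_{v=1}^q\Big(\frac1q\sum_{w=1}^qh_v(w)^2\Big)^{1/2}.$$

Let $\mu$ be any law on permutations, let $\mu_v$ be the law of $f(v)$ under $\mu$, and let $\mathrm{KL}$ denote relative entropy with respect to the uniform law. Take $h_v=\sqrt{q\mu_v}$, so that the right-hand side is $1$. The variational inequality $\mathbb E_\mu\ln h\le\mathrm{KL}(\mu)+\ln\mathbb Eh$, applied to $h(f)=\prod_vh_v(f(v))$, gives

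$$\sum_{v=1}^q\mathrm{KL}(\mu_v)\le2\,\mathrm{KL}(\mu). \tag{3}$$

Let $H_j$ consist of $f_1,\dots,f_{j-1}$ and of the board just before player $j$ writes in round $j$. For $j=d$, this is the final board. Let $\eta_j$ be the expected total variation distance between the law of $v_{j+1}$ given $H_j$ and the uniform law. Since $f_1$ is independent of $H_1$, we have $\eta_1=0$.

Fix $j<d$. The inputs consistent with a value of $H_j$ form a product set, so $f_{j+1}$ is independent of the other permutations given $H_j$. Player $j+1$ does not write between the moments defining $H_j$ and $H_{j+1}$. Hence $H_{j+1}$ is a function of $H_j$ and of the other permutations, and $f_{j+1}$ has the same law given $H_{j+1}$ as given $H_j$.

Let $\tau(H_j,v)\in[0,1]$ be the distance between the law of $f_{j+1}(v)$ given $H_j$ and the uniform law. As $H_{j+1}$ determines $v_{j+1}$, we obtain

$$\eta_{j+1}=\mathbb E\,\tau(H_j,v_{j+1})\le\eta_j+\mathbb E\,\frac1q\sum_{v=1}^q\tau(H_j,v)\le\eta_j+\sqrt{\frac{I(f_{j+1};H_j)}q}.$$

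The last step uses Pinsker's inequality, Jensen's inequality, and (3). The other permutations are independent of $f_{j+1}$, and given them $H_j$ is determined by the $j$ messages of player $j+1$. The mutual information $I(f_{j+1};H_j)$ is therefore at most $jb$. It follows that $\eta_d\le\sqrt{d^3b/q}$, which implies the claim. □

The first step in the proof of Theorem 2 is the construction of the instances. Its bidiagonal form is reminiscent of the chains used in lower bounds for first-order optimization methods. Let $\epsilon=\delta/3$ in case (a), and let $\epsilon$ be as stated in case (b). Set $d=d_\epsilon(X)\le s$ and $q=\lfloor N/s\rfloor$, and put $V_j:=X_{(B_j)}$ for a partition satisfying (1). The map $V_j\mathbf g\mapsto V_{j+1}\mathbf g$ is well defined by (1). Extending it by zero on $(\operatorname{ran}V_j)^\perp$ gives a matrix $\Phi_j$ with

$$V_{j+1}=\Phi_jV_j,\qquad\|\Phi_j\|_{2\to2}\le\epsilon.$$

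Divide $\{1,\dots,N\}$ into consecutive groups numbered $d,d-1,\dots,1$, followed by leftover indices. Group $j$ consists of $q$ slots $(j,1),\dots,(j,q)$, each of size $|B_j|$. Given $\Gamma\in\mathbb R^{m\times N}$, write $\Gamma_{j,v}$ for its columns in slot $(j,v)$. For $f=(f_1,\dots,f_d)$, define $A^f$ by

$$A^f_{j,v}=\Gamma_{j,v}-\Gamma_{j+1,f_j(v)}\Phi_j\quad(j<d),\qquad A^f_{d,f_d(v)}=\Gamma_{d,v},$$

its leftover columns being those of $\Gamma$. Let $X^f$ carry $V_j$ in slot $(j,v_j)$ for $j<d$, carry $V_d$ in slot $(d,v_{d+1})$, and vanish elsewhere. This is a row permutation of $X$, and it determines $v_{d+1}$. The measurements telescope:

$$A^fX^f=\sum_{j<d}\big(\Gamma_{j,v_j}V_j-\Gamma_{j+1,v_{j+1}}V_{j+1}\big)+\Gamma_{d,v_d}V_d=\Gamma_{1,1}V_1 .$$

In particular, they do not depend on $f$.

The second step is the simulation. Fix $\Gamma$ and the seed. All players know $Y=\Gamma_{1,1}V_1$, and player $j$ knows the columns of group $j$. Player $1$ also handles the leftover columns. A sweep becomes a round in which each player runs the algorithm on his columns and writes down the resulting list.

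As $f$ varies, the column at a given index takes at most $q$ values. An item can therefore be named in one of at most $N^2+2$ ways, and a list in one of at most $(N^2+3)^M\le N^{3M}$ ways. By Lemma 1, an algorithm making fewer than $d$ sweeps outputs $X^f$ with probability at most

$$\frac{2s}N+\sqrt{\frac{6Ms^4\ln N}N}\le\frac18 \tag{4}$$

over $f$, provided that $C$ is large enough. This bound survives averaging over the seed and over any $\Gamma$ independent of $f$.

The last step is the choice of $\Gamma$. We have

$$A^f=\Gamma(I-D^f)\Pi^f,$$

where $\Pi^f$ permutes the slots of group $d$, and where $D^f$ has the block $\Phi_j$ in position $\big((j+1,f_j(v)),(j,v)\big)$ for all $j<d$ and all $v$. The matrix $D^f$ is strictly triangular. It has at most one nonzero block in each block row and block column, so $\|D^f\|_{2\to2}\le\epsilon$.

For (a), the columns of all the matrices $(I-D^f)\Pi^f$ belong to one set of at most $N^2$ vectors. The vectors $(I-D^f)\Pi^f\mathbf z$, with $f$ arbitrary and $\mathbf z$ $t$-sparse, thus lie in at most $N^{2t}$ subspaces of dimension at most $t$. The singular values of an $m\times t$ matrix with independent $\mathcal N(0,1/m)$ entries are within $\sqrt{t/m}+\eta$ of $1$ with probability at least $1-2e^{-m\eta^2/2}$ [6, Theorem 9.26]. For $m\ge C\delta^{-2}t\ln N$, a union bound provides $\Gamma_0$ preserving squared norms on all these subspaces within a factor $1\pm\delta/5$.

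Take $\Gamma=\Gamma_0/\sqrt{1+\epsilon^2}$. Since $(1\pm\epsilon)^2/(1+\epsilon^2)$ is within $2\epsilon=2\delta/3$ of $1$, all $f$ and all $t$-sparse unit vectors $\mathbf z$ satisfy

$$1-\delta\le\Big(1-\frac{2\delta}3\Big)\Big(1-\frac\delta5\Big)\le\|A^f\mathbf z\|_2^2\le\Big(1+\frac{2\delta}3\Big)\Big(1+\frac\delta5\Big)\le1+\delta .$$

By (4), some pair $(A^f,X^f)$ has the required properties.

For (b), let $\Gamma$ be distributed as $A$. Given $f$, the rows of $A^f$ are independent centered Gaussian vectors. Their covariance, multiplied by $m$, has determinant $1$ and trace $N+\|D^f\|_F^2$. The relative entropy of $A^f$ with respect to $A$ is therefore $m\|D^f\|_F^2/2\le mN\epsilon^2/2$. By Pinsker's inequality, the laws of $(f,A^f)$ and $(f,A)$ are at distance at most $\epsilon\sqrt{mN}/2=1/8$. Together with (4), this proves (b) with $X'=X^f$. □

## 4. PROOFS OF THEOREMS 3, 4, AND 5

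Throughout this section, $\delta_{3s}(A)\le\delta<1/\sqrt3$, $\gamma:=\delta^2/(1-\delta^2)<1/2$, and $B:=S\setminus T$. We call $T$ *admissible* if $|T\setminus S|\le s$.

**Lemma 2.** *Let $T$ be admissible, let $F$ be disjoint from $S\cup T$ with $|F|\le s$, and let $\mathbf u=PA_B\mathbf z$. The eigenvalues of $G:=A_{B\cup F}^\top PA_{B\cup F}$ lie in $[1-\delta,1+\delta]$, and*

$$(1-\delta)\|\mathbf u\|_2^2\le\|A_B^\top\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2,\qquad\|A_B^\top\mathbf u-\mathbf z\|_2\le\delta\|\mathbf z\|_2, \tag{5}$$

$$\|A_F^\top\mathbf u\|_2^2\le\gamma\|A_B^\top\mathbf u\|_2^2,\qquad\|A_F^\top\mathbf u\|_2^2\le\big(2-2\sqrt{1-\delta^2}\big)\|\mathbf u\|_2^2. \tag{6}$$

*Proof.* The matrix $G$ is a Schur complement in the Gram matrix of $A_{T\cup B\cup F}$, which has at most $3s$ columns. Thus $G^{-1}$ is a principal submatrix of the inverse of that Gram matrix, and the eigenvalue bounds follow. They also hold for the principal submatrix $A_B^\top PA_B$ of $G$, which gives (5).

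Put $\alpha=\|A_B^\top\mathbf u\|_2$ and $\beta=\|A_F^\top\mathbf u\|_2$. Testing $G^2\preceq2G-(1-\delta^2)I$ on $\mathbf z$ extended by zero yields

$$\alpha^2+\beta^2\le2\|\mathbf u\|_2^2-(1-\delta^2)\|\mathbf z\|_2^2 .$$

We also have $\|\mathbf u\|_2^2=\langle\mathbf z,A_B^\top\mathbf u\rangle\le\alpha\|\mathbf z\|_2$. The right-hand side above is hence at most $\alpha^2/(1-\delta^2)$, which is the first part of (6). The second part follows from $\alpha^2+(1-\delta^2)\|\mathbf z\|_2^2\ge2\sqrt{1-\delta^2}\,\|\mathbf u\|_2^2$. □

We draw three consequences for an admissible $T$. First, $PY=PA_BX_{(B)}$ has the rank of $X_{(B)}$. So $PY=0$ exactly when $S\subseteq T$, and the output is then $X$.

Second, summing (5) and (6) over the columns of $U$ gives

$$(1-\delta)r\le\ell(B)\le(1+\delta)r,\qquad\ell(F)\le\gamma\,\ell(B)\le\frac{\delta^2r}{1-\delta}. \tag{7}$$

If $L$ is given by (VP$_1$), then $|B\setminus L|\le|L\setminus B|$ and $L\setminus B=L\setminus S$, so

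$$\ell(B\setminus L)\le\ell(L\setminus S)\le\gamma\,\ell(B). \tag{8}$$

Third, no index outside $S\cup T$ passes the span test, because $G$ is invertible. If the rows of $X_{(B)}$ are independent, then $\operatorname{ran}(PY)=\operatorname{ran}(PA_B)$. In that case each $i\in B$ passes the test and has $\ell_i=\|P\mathbf a_i\|_2^2\ge1-\delta$. By (6), each $j\notin S\cup T$ has $\ell_j\le2-2\sqrt{1-\delta^2}$, which is less than $1-\delta$ since $\delta<3/5$. Hence

$$\text{if the rows of } X_{(B)} \text{ are independent, (VP}_1\text{) and the span test find all of } B. \tag{9}$$

Note also that $\ell_j\le\|\mathbf a_j\|_2^2\le1+\delta$, so that no tally ever exceeds $\theta+1+\delta$.

*Proof of Theorem 3.* Suppose that $T$ was admissible at the start of each of the first $n$ iterations, and let $\Lambda$ be the sum of $\ell(B)$ over them. By (8), the tallies on $S$ sum to at least $(1-\gamma)\Lambda$. Since $\theta=\gamma(1+\delta)/(1-2\gamma)$, we get

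$$\Lambda\le\frac{(\theta+1+\delta)s}{1-\gamma}=\frac{(1+\delta)s}{1-2\gamma}.$$

By (8) again, the tallies outside $S$ sum to at most $\gamma\Lambda\le\theta s$. At most $s$ of them have reached $\theta$, so $T$ is still admissible. By induction, it always is.

In view of (7), the ranks sum to at most $\Lambda/(1-\delta)\le c_\delta s$. The algorithm therefore stops, say after $n$ iterations, and returns $X$. By (9), every iteration but the last has $|B|>k$, hence $r\ge k$. The last one has $r\ge1$. Thus $(n-1)k<c_\delta s$. □

*Proof of Theorem 4.* When votes are cast, (7) shows that at most $2\delta^2r$ goes outside $S$, so at least $r/2-2\delta^2r\ge r/3$ goes to $S$. The tallies on $S$ sum to at most $(1+2\delta)s$. Those outside $S$ thus sum to at most $6\delta^2(1+2\delta)s\le\theta s$. By induction, $T$ is always admissible.

Condition on the past, and let $w_j=\langle\mathbf a_j,U\mathbf g\rangle\sim\mathcal N(0,\ell_j)$. The choice of $L$ and (6) give $\|\mathbf w_{B\setminus L}\|_2^2\le\|\mathbf w_{L\setminus S}\|_2^2\le\gamma\|\mathbf w_B\|_2^2$. For any $\tau>0$, it follows that

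$$\ell(B\setminus L)\le\sum_{i\in B}\Big(\ell_i-\frac{w_i^2}{\tau^2}\Big)_++\frac\gamma{\tau^2}\|\mathbf w_B\|_2^2 .$$

We bound the standard Gaussian density by $1/\sqrt{2\pi}$ and take $\tau=\frac32\delta^{2/3}$ to obtain

$$\mathbb E\,\ell(B\setminus L)\le\Big(\frac{4\tau}{3\sqrt{2\pi}}+\frac\gamma{\tau^2}\Big)\ell(B)\le\frac43\,\delta^{2/3}\,\ell(B). \tag{10}$$

The tallies on $S$ increase by at least $\ell(B)-3\ell(B\setminus L)$. This is clear if votes are cast. Otherwise $\ell(B\cap L)<r/2\le\frac23\ell(B)$, and the stated quantity is negative. By (7) and (10), the conditional expected increase is at least $(1-4\delta^{2/3})(1-\delta)k$ whenever $|B|>k$. The total increase is at most $(1+2\delta)s$, so the expected number of such iterations is at most $c'_\delta s/k$.

Once $|B|\le k$, the span test replaces $B$ by $B\setminus L$, and the scores on $B$ lie in $[1-\delta,1+\delta]$. Then (10) gives $\mathbb E|B\setminus L|\le\frac{1+\delta}{3(1-\delta)}|B|\le|B|/2$. The expected number of remaining iterations is at most $\sum_{n\ge0}\min\{1,k2^{-n}\}\le\log_2k+2$. □

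*Proof of Theorem 5.* By (7), each execution of (VP$_2$) gives at most $1/90$ to indices outside $S$, hence at least $0.48$ to $S$. The tallies on $S$ sum to at most $2.1s$. By induction, $T$ stays admissible and (VP$_2$) is executed at most $5s$ times.

Consider the start of a sweep. Given $\mathbf g\in\mathbb R^K$, let $\mathbf z=X_{(B)}\mathbf g$ and $\mathbf u=PY\mathbf g=PA_B\mathbf z$. We have $\langle\mathbf a_i,\mathbf u\rangle^2\le\ell_i\|\mathbf u\|_2^2\le(1+\delta)\ell_i\|\mathbf z\|_2^2$. With (5), this yields

$$\|\mathbf z_J\|_2\le\big(\delta+\sqrt{(1+\delta)\ell(J)}\big)\|\mathbf z\|_2\qquad\text{for all }J\subseteq B. \tag{11}$$

Either $W$ is empty or the inner loop has just ended, so $\ell(B\cap W)<1/2$. Then (11) gives $\|\mathbf z_{B\cap W}\|_2\le0.85\|\mathbf z\|_2$. As $B\setminus W=S\setminus W$, we deduce that $\|\mathbf z\|_2\le2\|X_{(S\setminus W)}\mathbf g\|_2$. In particular, $S\not\subseteq W$, because $B\ne\emptyset$. For the set $L$ found by the sweep, (7), (8), and (11) give $\|\mathbf z_{B\setminus L}\|_2\le2.2\,\delta\sqrt K\,\|\mathbf z\|_2$.

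If $W_n$ is the pool after $n$ sweeps, we have shown that

$$\|X_{(S\setminus W_n)}\mathbf g\|_2\le\lambda\,\|X_{(S\setminus W_{n-1})}\mathbf g\|_2,\qquad\lambda:=4.4\,\delta\sqrt K\le0.44 .$$

The sets $B_n:=S\cap(W_n\setminus W_{n-1})$ consequently satisfy $\|X_{(B_n)}\mathbf g\|_2\ge\sqrt{1-\lambda^2}\,\|X_{(S\setminus W_{n-1})}\mathbf g\|_2$. They are nonempty, so the algorithm stops, and they then partition $S$. Since $B_{n+1}\subseteq S\setminus W_n$, they satisfy (1) with $\epsilon=\lambda/\sqrt{1-\lambda^2}\le5\delta\sqrt K$. The last claim follows from (2), because $25\delta^2K\le\delta/3$ when $\delta\le1/(75K)$. □

## 5. PROOFS OF COROLLARY 1 AND PROPOSITION 1

*Proof of Corollary 1.* The first upper bound is Theorem 3. For the second, run SHTP for $n=\lceil\ln(R/\sqrt K)/\ln(1/\rho)\rceil$ iterations. Theorem 1 gives $|S\setminus S^{[n]}|\,\Xi^2\le\rho^{2n}\|X\|_F^2\le K\,\Xi^2$. At most $K$ rows are missing, and (9) with $T=S^{[n]}$ finds them in one more sweep.

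Let $d$ be the claimed lower bound, which we may assume positive, and let $\epsilon=\delta/3$. Take for the nonzero rows of $X$ those of $\epsilon Q_1,\dots,\epsilon^dQ_d$, where the $Q_j$ are independent Haar-distributed orthogonal $K\times K$ matrices. If $dK>s$, delete $dK-s<K$ rows from the last block. Then (1) holds, $\|X\|_F^2\le K$, and $\Xi=\epsilon^d$, so that $\|X\|_F/\Xi\le R$.

To check general position, expose any $K$ or fewer rows one at a time. Each is uniform on a sphere of the orthogonal complement of the earlier rows of its block. This complement is not contained in the span of all earlier rows, since that span would otherwise be $\mathbb R^K$. The rows are therefore independent almost surely, and Theorem 2(a) applies. □

*Proof of Proposition 1.* (a) Let $\mu_n=\|\mathbf x_{S\setminus S^{[n]}}\|_2$. By Theorem 1, $\mu_{n+1}\le\rho\mu_n$ with $\rho\le3\delta/2\le1/2$. Recovery occurs at the first $d$ with $\mu_d=0$. For $1\le n\le d$, let $B_n$ consist of the indices of $S$ that are absent from $S^{[n-1]}$ but belong to all later supports. These sets partition $S$, and

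$$\|\mathbf x_{B_n}\|_2^2\ge\mu_{n-1}^2-\sum_{j\ge n}\mu_j^2\ge\frac23\,\mu_{n-1}^2>0 .$$

Hence $\|\mathbf x_{B_{n+1}}\|_2\le\mu_n\le\frac32\delta\,\mu_{n-1}\le2\delta\|\mathbf x_{B_n}\|_2$ for $n<d$, which shows that $d\le d_{2\delta}(\mathbf x)$.

(b) Let $F=\{s+1,\dots,2s\}$ and $\eta=\delta/s\le1/4$. Choose $A_S$ and $A_F$, each with orthonormal columns, so that all entries of $A_S^\top A_F$ equal $\eta$. The Gram matrix of these $2s$ columns has eigenvalues $1$ and $1\pm\delta$. Take the other columns orthogonal to these, forming any matrix whose Restricted Isometry Constants of order at most $3s$ do not exceed $\delta$.

Suppose that $n<s$ and that $S^{[n]}$ consists of $1,\dots,n$ and of $p$ indices of $F$. This holds for $n=p=0$. Define the row vector

$$\mathbf c=\frac\eta{1-np\eta^2}\sum_{i>n}X_{(i)}.$$

The normal equations show that $X^{[n]}$ has rows $X_{(i)}-p\eta\mathbf c$ for $i\le n$ and rows $\mathbf c$ on $S^{[n]}\cap F$. Consequently, $X^{[n]}+A^\top(Y-AX^{[n]})$ has rows $X_{(i)}-p\eta\mathbf c$ on $S$, rows $\mathbf c$ on $F$, and zero rows elsewhere.

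With $\xi=\|X_{(n+1)}\|_2$, we have $\eta\xi/2\le\|\mathbf c\|_2\le2\eta\xi\le\xi/2$ and $p\eta\le1/2$. The rows $i\le n+1$ have norm at least $\xi-\|\mathbf c\|_2/2>\|\mathbf c\|_2$. The other rows in $S$ have norm at most $\eta\xi/8+\|\mathbf c\|_2/2<\|\mathbf c\|_2$. However ties are broken, $S^{[n+1]}$ thus consists of $1,\dots,n+1$ and of indices of $F$. The support $S$ is first reached at iteration $s$. □
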